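# Long Deterministic MDPs with Effective Horizon at Most $h$ Have Minimax Sample Complexity $\Theta(T^2A^{2h-1})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective horizon $H$ of Laidlaw, Russell, and Dragan measures how hard a deterministic MDP is for reinforcement learning (RL). With $A$ actions and horizon $T$, it gives a sample complexity of $T^2A^H$, which the GORP algorithm attains when its two hyperparameters are chosen separately for each MDP. The known lower bound is smaller by only a factor of order $H$. We show that no single algorithm attains $T^2A^H$. For MDPs with effective horizon at most $h$, the minimax sample complexity is $\Theta(T^2A^{2h-1})$, provided $T\ge C\beta^2\log(2\beta)$, where $\beta=h\log_2A$ and $C$ is a large absolute constant. This follows from a general theorem: given any promise about which GORP settings of depth at most $h$ work, guaranteeing effective horizon at most $h$, a randomized grid search is minimax optimal up to a constant under the same condition on $T$. The theorem also shows that GORP is minimax optimal when a working setting is known. If the effective horizon is redefined to require that every larger number of rollouts also works, the minimax rate is $\Theta(hT^2A^h)$.

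## 1 Introduction

RL with random exploration can need exponentially many samples in the horizon, yet it solves many benchmarks. Laidlaw et al. [1] explained this with a simple algorithm, Greedy Over Random Policy (GORP). At each timestep, GORP scores every sequence of $k$ actions by averaging $m$ random rollouts, and commits to the first action of the best sequence. The *effective horizon* $H$ is the smallest value of $k+\log_Am$ at which this finds an optimal policy with probability at least $1/2$. The resulting bound $T^2A^H$ tracks the performance of PPO and DQN on 155 benchmark MDPs.

Laidlaw et al. also give a lower bound of $\Omega(T^2A^H/H)$, so the theory appears nearly tight. However, the two bounds order their quantifiers differently. The lower bound fixes an algorithm and then chooses an MDP, while the upper bound chooses $k$ and $m$ after the MDP is fixed. One would normally remove such a dependence by doubling $m$ until the algorithm works. That argument is unavailable here, because the definition only says that one particular value of $m$ works. What does a small effective horizon guarantee for an algorithm that has not been tuned to its environment?

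We determine the answer up to a constant factor when $T$ is at least roughly $(h\log A)^2$, where $h$ is an upper bound on $H$. The exponent doubles: the minimax sample complexity is $\Theta(T^2A^{2h-1})$. This is the cost of running GORP once with every eligible setting. The lower bound applies to all algorithms, including those that explore strategically or use function approximation. It holds even if acting greedily on the random policy's Q-function is optimal, and even if the algorithm only needs half the optimal return.

We obtain this result by showing that the value of prior knowledge about GORP's hyperparameters is given by a covering linear program. Table 1 lists three cases.

| What is known about the MDP | Minimax sample complexity |
|---|---|
| A given setting with $A^km=A^h$ works | $\Theta(T^2A^h)$ |
| Some setting with $A^km\le A^h$ works, and so does every larger $m$ | $\Theta(h\,T^2A^h)$ |
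| Some setting with $A^km\le A^h$ works, that is, $H\le h$ | $\Theta(T^2A^{2h-1})$ |

*Table 1: Minimax rates for deterministic MDPs under condition (1) on $T$. All implied constants are absolute.*

The proof uses two constructions. The first is a *router*, a part of the MDP in which GORP's own choices reveal the exact values of $k$ and $m$. It sends each setting to a different subtree. The second is a *lock* placed in each subtree. The matching setting of GORP opens the lock, and no algorithm can open it much faster. Since a learner does not know which lock hides the optimal return, it has to pay for a constant fraction of them.

## 2 Preliminaries

We use the setting of [1]. A deterministic MDP has a fixed start state, horizon $T$, and action set $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. Rewards are undiscounted. We identify a trajectory with its $T$ actions, write $J(\pi)$ for the expected return of a policy, and write $J^*$ for the optimal return. Also, $[n]=\{1,\dots,n\}$.

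An RL algorithm knows $T$ and $A$ and plays episodes from the start state, observing states and rewards. After each timestep $n\ge1$ it holds a policy $\pi^n$. Its *sample complexity* on an MDP is
$$N=\min\{n:\ \mathbb P(J(\pi^n)=J^*)\ge1/2\}.$$
The policies $\pi^1,\pi^2,\dots$ come from a single run, as in a learning curve. The *minimax sample complexity* of a class of MDPs is the smallest worst-case value of $N$ over all algorithms. The algorithm may depend on the class.

**GORP.** A *setting* is a pair $\sigma=(k,m)$, and its *cost* is $c(\sigma)=A^km$. In iteration $t$, GORP has fixed its first $t-1$ actions. For each sequence of $k$ further actions, truncated at the horizon, it plays $m$ independent *rollouts*. Each takes the fixed actions, then the sequence, then uniformly random actions. The *score* of a sequence is the average reward from time $t$ onward. GORP fixes the first action of a highest-scoring sequence. Our results hold for any tie-breaking rule. A full run takes at most $T^2c(\sigma)$ timesteps.

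**Definition 2.1.** A setting *works* on an MDP if GORP with that setting returns an optimal policy with probability at least $1/2$. The *effective horizon* [1, Definition 5.2] and its *monotone* variant are
$$H=\min\{\log_Ac(\sigma):\sigma\text{ works}\},\qquad H^+=\min\{\log_Ac(k,m):(k,m')\text{ works for all }m'\ge m\}.$$

An MDP is *1-QVI-solvable* if every policy that is greedy for the uniformly random policy's Q-function is optimal.

Throughout, $h\ge1$ is a real number. Our lower bounds assume
$$T\ \ge\ C\beta^2\log(2\beta),\qquad\beta=h\log_2A,\tag{1}$$
where $C$ is a sufficiently large absolute constant. If $A^h$ is polynomial in $T$, then (1) holds for all large $T$. Appendix A contains the proofs.

## 3 Related Work

The closest result is Theorem B.5 of [1]. For integer $h\le T$, it gives a lower bound of $\Omega(T^2A^h/h)$ on MDPs with $H\le h$. Its hard MDPs are all solved by the single setting $(h,1)$, so it does not measure the cost of rollouts or of tuning. We also build our MDPs on the full tree of action sequences. Laidlaw et al. [2] extend the upper bounds to stochastic MDPs, using a definition based on Q-value gaps. GORP descends from rollout planning [3, 4], and it is well known that deeper lookahead can lead to worse decisions [5].

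Adapting to unknown parameters has a polynomial cost in continuum-armed bandits [6] and, for some parameters, in stochastic convex optimization [7]. Gupta and Roughgarden [8] construct instances on which a greedy heuristic does well only in a narrow range of its parameter. We need a similar sensitivity, and we must also show that no other algorithm can take a shortcut.

Our upper bounds use the standard idea of running many algorithms and keeping the best answer [9, 10]. The router performs noisy binary search by repetition [11], and the lower bound uses Yao's averaging principle [12].

## 4 The Cost of an Unknown Setting

We begin with the effective horizon as originally defined.

**Theorem 4.1.** *There is a single algorithm with sample complexity at most $4T^2A^{2H-1}$ on every deterministic MDP. Conversely, if (1) holds, then every algorithm has sample complexity at least $10^{-6}T^2A^{2h-1}$ on some deterministic MDP with $H\le h$.*

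Take $A=2$, let $T$ be the smallest integer satisfying (1), and let $h\to\infty$. It follows that no algorithm has sample complexity $O(T^aA^{bH})$ on all deterministic MDPs, for any constants $a$ and $b<2$.

To state the general result, we describe prior knowledge by a family of sets of settings. The learner knows that all the settings in one of these sets work, but not which set.

**Definition 4.2 (Promise).** A *promise of level $h$* is a nonempty family $\mathcal U$ of subsets of $[\lfloor h\rfloor]\times\mathbb N$, each containing a setting of cost at most $A^h$. An MDP *satisfies* $\mathcal U$ if, for some $U\in\mathcal U$, every setting in $U$ works. The *covering cost* of $\mathcal U$ is
$$\tau(\mathcal U)=\inf\Big\{\sum_\sigma x_\sigma c(\sigma)\ :\ x\ge0,\ \ \sum_{\sigma\in U}x_\sigma\ge1\ \text{ for all }U\in\mathcal U\Big\}.$$

Intuitively, $x_\sigma$ is the probability that a grid search tries $\sigma$.

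**Theorem 4.3 (Grid search is optimal).** *Suppose (1) holds, and let $\mathcal U$ be a promise of level $h$ with covering cost $\tau$. The minimax sample complexity of the deterministic MDPs satisfying $\mathcal U$ lies between $10^{-5}T^2\tau$ and $144\,T^2\tau$.*

*Moreover, for every algorithm there is a 1-QVI-solvable MDP satisfying $\mathcal U$, with nonnegative rewards and $J^*=1$, on which*
$$\mathbb P\big(J(\pi^j)\ge1/2\ \text{ for some }j\le10^{-5}T^2\tau\big)\le1/4.$$

The class $H\le h$ corresponds to the promise consisting of all singletons of cost at most $A^h$. There are about $A^{h-1}$ such settings with $k=1$, and their average cost is of order $A^h$. This explains the exponent $2h-1$. Other promises give the remaining rows of Table 1 and a range of rates between them.

**Corollary 4.4.** *Suppose (1) holds. Among deterministic MDPs, the minimax sample complexity is:*

1. *$\Theta(T^2A^h)$ for those on which a given setting of cost $A^h$ works;*
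2. *$\Theta(hT^2A^h)$ for those with $H^+\le h$;*
3. *$\Theta\big(T^2A^h\sum_{k=1}^{\lfloor h\rfloor}\min\{1/\eta,A^{h-k}\}\big)$ for those on which, for some $(k,m)$ of cost at most $A^h$, every $(k,m')$ with $m\le m'\le(1+\eta)m$ works. Here $\eta\in(0,1]$ is arbitrary.*

In practice, one often tries a few configurations of an algorithm and reports the best for each environment, without charging for the others. We can determine how much this helps.

**Corollary 4.5.** *Suppose (1) holds and $G$ is an integer with $1\le G\le A^{h-1}$. Given a list of $G$ algorithms, charge each MDP the smallest sample complexity on the list. For an optimal list, the worst-case charge over deterministic MDPs with $H\le h$ is $\Theta(T^2A^{2h-1}/G)$.*

Thus any method needs $\Omega(A^{h-1})$ configurations to match tuned GORP on this class.

**Comparison to other bounds.** Under (1), Theorem 4.1 improves the lower bound of [1] by a factor of order $hA^{h-1}$. Part 1 of Corollary 4.4 closes the factor-$h$ gap for a known setting, and does so for every number of rollouts. Part 2 shows that $T^2A^H$ remains unattainable by a single algorithm if $H$ is replaced by $H^+$. None of this contradicts the upper bounds of [1], which choose their parameters for each MDP.

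## 5 The Hard MDPs

Let $\ell$ be the least integer with $A^\ell\ge100T^2A^{2h}$, and set
$$M=1000A^\ell,\quad\lambda=\log_2M,\quad r=\lceil2\cdot10^6\ln(80\lambda)\rceil,\quad L=\lfloor T/4\rfloor,\quad g=\lceil L/4000\rceil.$$
Since $\lambda\le17+2\log_2T+3\beta$, condition (1) with $C$ large enough gives $L\ge1+12\lambda^2r$. Consequently,
$$h\le\ell\le\lambda<L,\qquad A^L\ge2^{g/2}\ge100M^3,\qquad2e^{-2L/4000^2}\le0.01,\qquad L\ge T/5.\tag{2}$$
Let $\mathcal P=[\lfloor h\rfloor]\times[M]$. This set has at most $M^2$ settings, each of cost at most $M^2$.

The states are the action sequences of length at most $T$, and each action is appended to the current state. Only rewards are unknown to the learner. We first define a *base MDP* $\mathcal M_0$, and then add large rewards on a few trajectories.

Rewards in $\mathcal M_0$ are measured in units $u_t=(40M^2)^{-t}$, which shrink quickly with time. An action at time $t$ is *paid* if it earns $u_t$. An action *dies* if it and all later actions earn nothing in $\mathcal M_0$. A *corridor* is a sequence of steps, each with a width $v$. At such a step, actions $0,\dots,v-1$ are paid and all others die.

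At time 1, action 0 is paid and leads to the router. All other actions die.

### 5.1 The router

A *probe* entered at time $t$ offers a choice:

- Action 0 is paid and ends the probe with the answer "no."
- Action 1 earns nothing and enters a corridor. The last step of a completed corridor earns an additional *prize* $\rho u_t$ and ends the probe with the answer "yes."
- All other actions die.

We use two kinds of probe.

A *depth probe* asks whether $k\ge j$, for $j\ge2$. Its corridor has $j-1$ steps of width 1, and $\rho=1+1/(2M)$. The prize beats action 0 only if all $m$ rollouts of some sequence reach it.

A *count probe* asks whether $m<\theta$, for an integer $2\le\theta\le2M$, given an estimate $\hat k$ of $k$. Let $d$ be the least integer with $A^d\ge100\theta$, and let $v=\lfloor A^d/(100\theta)\rfloor\in[A-1]$. The corridor has $\hat k+d-2$ steps of width 1 followed by one of width $v$, and $\rho=\theta-1/2$. A single lucky rollout contributes $(\theta-1/2)u_t/m$ to a score, which exceeds $u_t$ exactly when $m<\theta$. This is how the MDP distinguishes $m$ from $m+1$.

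A *question* consists of $r$ consecutive copies of one probe. A depth question is accepted if all answers are yes. A count question is accepted if at least $3r/2000$ are. The router is the following procedure. It can be built into the reward function because the state records all previous answers.

1. Ask whether $k\ge j$ for $j=2,\dots,\lfloor h\rfloor$, stopping at the first rejection. Let $\hat k$ be the last accepted $j$, or 1 if there is none.
2. Ask whether $m<\theta$ for the powers of two $\theta=2,4,\dots$ up to $2M$, stopping at the first acceptance.
3. Use count questions to bisect $[\theta/2,\theta)$ down to a single integer $\hat m$.
4. Enter the lock labeled $(\hat k,\hat m)$.

If step 2 has no acceptance, or if $\hat m>M$, all subsequent actions die. There are at most $4\lambda$ questions, and each probe lasts at most $h+\lambda+9\le3\lambda$ steps. The router therefore ends by time $L$.

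**Lemma 5.1.** *For each $\sigma\in\mathcal P$, GORP with setting $\sigma$ on $\mathcal M_0$ enters lock $\sigma$ with probability at least $0.95$.*

### 5.2 The locks

Lock $\sigma$ has a *secret* $S_\sigma\subseteq[L]$ with $|S_\sigma|\ge L/2$. Suppose it is entered at time $t_0$. It has three phases.

**Guessing.** For $L$ steps, action 0 is paid and the other actions earn nothing. No action dies. A *debt* starts at zero. Each nonzero action raises it by 2, and action 0 lowers it by 1 if it is positive. Step $i\in[L]$ of this phase is a *guess* if the debt before it is zero and its action is nonzero. A trajectory is *valid* if all its guesses lie in $S_\sigma$. It *opens* the lock if it is valid and has at least $g$ guesses.

**Lottery.** The next $L$ actions form a *ticket* $z\in\mathcal A^L$. They are unpaid and none dies. Each state $x$ at the end of the guessing phase has a hidden set $Z_x\subseteq\mathcal A^L$ of size $\lfloor A^L/(50c(\sigma))\rfloor$. By (2), its density $p_\sigma=|Z_x|/A^L$ satisfies
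$$\frac1{100c(\sigma)}\le p_\sigma\le\frac1{50c(\sigma)}.\tag{3}$$
A trajectory *wins* if it is valid and $z\in Z_x$. It then earns a prize of $4Mu_{t_0}$ at the end of this phase.

**Exit.** The remaining steps, of which there are at least $L$, form a corridor of width 1.

The debt serves to separate GORP from its rollouts. A random rollout soon falls deep into debt and stops guessing, so its validity depends mainly on its first few actions. GORP mostly plays action 0 and stays out of debt. It guesses only when a winning rollout has certified the guess. Meanwhile, the lottery limits every learner to about one bit of information on $S_\sigma$ per $c(\sigma)$ episodes.

**Lemma 5.2.** *Suppose GORP with setting $\sigma\in\mathcal P$ enters lock $\sigma$ in $\mathcal M_0$. For any secrets and ticket sets, it opens the lock with conditional probability at least $0.99$.*

### 5.3 The optimal trajectories

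Fix a set $U$ of settings and a string $w\in\mathcal A^\ell$. A *treasure* is a trajectory that opens a lock $\sigma\in U\cap\mathcal P$ and completes its exit corridor. A *needle* is a trajectory that begins with $(1,w)$. Both are called *jackpots*. The MDP $\mathcal M$ is obtained from $\mathcal M_0$ by raising the last reward of each jackpot so that its return is exactly 1.

The needles provide 1-QVI-solvability and make settings with $m>M$ work. They are too rare to help a learner within the sample budget.

**Lemma 5.3.** *Let $U\subseteq[\lfloor h\rfloor]\times\mathbb N$. For any secrets, ticket sets, and $w$, the MDP $\mathcal M$ has nonnegative rewards, has $J^*=1$, and is 1-QVI-solvable. Every setting in $U$ works on it.*

**Lemma 5.4.** *Let $2\le\tau\le A^{2h}$, and let $U$ be random with $\mathbb P(\sigma\in U)\le c(\sigma)/\tau$ for all $\sigma\in\mathcal P$. Choose $w$, the secrets, and the ticket sets uniformly from their allowed values, independently of each other and of $U$. For any algorithm, the probability that it holds a policy of return at least $1/2$ at some timestep in its first $\lfloor g\tau/2\rfloor$ episodes on $\mathcal M$ is at most $1/4$.*

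Linear programming duality supplies a distribution over $U\in\mathcal U$ with the property required by Lemma 5.4.

## 6 Discussion

The bound $T^2A^H$ is the right cost of learning once a working setting is known. In the worst case, finding that setting is far more expensive than using it, and no algorithm improves on grid search by more than a constant factor.

**Limitations.** The lower bounds need (1), and our constant $C$ is far too large for them to apply at benchmark horizons. Some condition on $T$ is necessary, since exhaustive search uses $TA^T$ timesteps, but we do not know whether near-quadratic growth in $h$ is needed. The hard MDPs have exponentially many states and widely separated reward scales. They do not challenge the empirical findings of [1].

Theorem 4.1 concerns learners that know at most an upper bound on $H$. A learner told the exact integer $A^H$ can try the at most $H$ settings of that cost in $O(HT^2A^H)$ timesteps. We also do not determine the minimax rate in terms of the gap-based bound on $H$ in [1, Theorem 5.4].

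**Implications and future work.** Our results favor $H^+$ as the quantity to use in guarantees. It loses only a factor of order $H^+$ to tuning, and the proof of [1, Theorem 5.4] already bounds it, since that argument applies to all larger $m$. It would be useful to measure whether $H$ and $H^+$ differ in benchmark environments, and to learn whether the exponent still doubles when all rewards are 0 or 1.

# Appendix

## A Proofs of main results

We use four elementary facts.

**(F1) Later rewards are small.** Along any trajectory of $\mathcal M_0$, the payments after time $t$ and the prizes of probes and locks entered after time $t$ total at most
$$\sum_{s>t}(1+4M)u_s\le\frac{u_t}{4M}.$$
Indeed, at most one probe or lock is entered at each time $s$, and its prize is at most $4Mu_s$. Taking $t=0$ shows that every return in $\mathcal M_0$ is at most $1/(4M)$.

**(F2) GORP completes corridors.** At a corridor step, in either $\mathcal M_0$ or $\mathcal M$, sequences starting with a paid action have positive score. All other sequences have score zero.

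**(F3) Counting rollouts.** Let $F$ be a set of trajectories, and consider an iteration at time $t\le T-k+1$ from state $s$. GORP tries all $k$-action sequences equally often. So the number of rollouts in $F$ is a sum of independent indicators with mean $\mu=c(\sigma)\,\mathbb P_{\rm rand}(F\mid s)$, where $\mathbb P_{\rm rand}$ refers to uniformly random actions. This number is positive with probability between $1-e^{-\mu}$ and $\mu$.

**(F4) Azuma–Hoeffding.** Let $\xi_1,\dots,\xi_n$ be adapted indicators, with conditional means $p_1,\dots,p_n$ given the past. Each of the two events $\pm\sum_i(\xi_i-p_i)\ge\varepsilon n$ has probability at most $e^{-2\varepsilon^2n}$.

### A.1 Proof of Lemma 5.1

At time 1, only action 0 has positive score, so GORP enters the router. Consider a probe entered at time $t$. Let $X$ be the largest number of rollouts of a single sequence that earn this probe's prize. By (F1), in units of $u_t$:

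- the best score for action 0 lies in $[1,\ 1+1/(4M)]$;
- the best score for action 1 lies in $[\rho X/m,\ \rho X/m+1/(4M)]$;
- all other actions score zero.

Together with (F2), this shows that GORP does not die in the probe, and that
$$\frac{\rho X}{m}\ge1+\frac1{2M}\ \Rightarrow\ \text{yes},\qquad\frac{\rho X}{m}\le1-\frac1{2M}\ \Rightarrow\ \text{no}.\tag{4}$$
Each iteration uses fresh rollouts, so the bounds below hold conditionally on the past.

**Depth probes.** If $k\ge j$, some sequence contains the entire corridor. Then $X=m$ and the answer is yes.

If $k<j$, only the sequence $(1,0,\dots,0)$ can earn the prize, and its first rollout misses with probability at least $1/2$. In that event,
$$\frac{\rho X}m\le\Big(1+\frac1{2M}\Big)\Big(1-\frac1M\Big)\le1-\frac1{2M},$$
and the answer is no. A depth question is therefore decided wrongly with probability at most $2^{-r}\le1/(80\lambda)$.

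**Count probes.** Suppose $\hat k=k$. Only $(1,0,\dots,0)$ can earn the prize, so $X\sim\operatorname{Binomial}(m,q)$ with
$$q=\frac v{A^d}\in\Big[\frac1{200\theta},\frac1{100\theta}\Big].$$

If $\theta/2\le m<\theta$, then $X\ge1$ implies $\rho X/m\ge(m+1/2)/m\ge1+1/(2M)$. By (4), the answer is yes with probability at least $1-e^{-1/400}\ge1/500$.

If $m\ge\theta$, then $\theta\le M$, and $X\le m/\theta$ implies $\rho X/m\le1-1/(2\theta)\le1-1/(2M)$. A yes thus requires $X\ge j$, where $j=\lfloor m/\theta\rfloor+1\ge2$. Since $mq\le j/100$, this has probability at most
$$\binom mjq^j\le\Big(\frac{emq}j\Big)^j\le\Big(\frac e{100}\Big)^2<\frac1{1000}.$$

Apply (F4) with $\varepsilon=1/2000$. A count question with $\hat k=k$ and $m\ge\theta/2$ is decided wrongly with probability at most $e^{-r/(2\cdot10^6)}\le1/(80\lambda)$.

**Combining the questions.** As long as all previous decisions are correct, every count question has $\hat k=k$ and $m\ge\theta/2$. In step 2, this follows from the previous rejection, or from $m\ge1$ when $\theta=2$. In step 3, both $m$ and the threshold lie between consecutive powers of two. The probability that any decision is wrong is thus at most $4\lambda/(80\lambda)=0.05$. If none is wrong, $(\hat k,\hat m)=\sigma$. ∎

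### A.2 Proof of Lemma 5.2

Consider a guessing step at time $t\ge t_0$. A sequence with a winning rollout scores at least $4Mu_{t_0}/m\ge4u_t$. By (F1), a sequence with no winning rollout scores between $u_t$ and $2u_t$ if it starts with 0, and at most $u_t/(4M)$ otherwise.

So if no rollout wins, GORP plays 0. Otherwise it plays the first action of some winning rollout. Winning rollouts are valid and action 0 is never a guess, so all of GORP's guesses lie in $S_\sigma$. It remains to count them.

**The debt is usually zero.** By (3) and (F3), an iteration has a winning rollout with conditional probability at most $1/50$. Let $Y$ be the number of nonzero actions GORP takes in this phase. By (F4), $Y\le L/12$ except with probability at most $e^{-2L/4000^2}$.

A step that begins in debt either takes a nonzero action or lowers the debt by one. The total increase in debt is $2Y$, so there are at most $3Y$ such steps. Call step $i$ an *opportunity* if $i\in S_\sigma$ and the step begins with zero debt. When $Y\le L/12$, there are at least $L/2-3Y\ge L/4$ opportunities.

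**Opportunities become guesses.** Under uniformly random actions, while the debt $D$ is positive, $(2/3)^D$ is a supermartingale, because
$$\frac1A\cdot\frac32+\Big(1-\frac1A\Big)\frac49\le\frac{35}{36}.$$
Starting from debt 2, the probability of ever returning to zero is therefore at most $4/9$.

At an opportunity, a random continuation guesses immediately with probability at least $1/2$. It then makes no further guess with probability at least $1/2$, in which case it is valid and wins with probability $p_\sigma$. By (3) and (F3), the expected number of winning rollouts with nonzero first action is at least $1/400$.

The rollouts with first action 0 are independent of these, and none of them wins with probability at least $49/50$. Hence GORP guesses at an opportunity with conditional probability at least
$$(1-e^{-1/400})\cdot\frac{49}{50}\ge\frac1{500}.$$

Apply (F4) to the indicators of guesses, with $\varepsilon=1/4000$. Outside two events of total probability at most $2e^{-2L/4000^2}\le0.01$, the number of guesses is at least $L/2000-L/4000=L/4000$. Being an integer, it is at least $g$. ∎

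### A.3 Proof of Lemma 5.3

By (F1), rewards in $\mathcal M$ are nonnegative, $J^*=1$, and the optimal trajectories are exactly the jackpots.

A treasure must complete an exit corridor of length at least $L$. Thus, from any state $s$ outside the exit corridors and before time $2L+1$,
$$\mathbb P_{\rm rand}(\text{treasure}\mid s)\le A^{-L}.\tag{5}$$

**Solvability.** At the start state, the random policy's Q-value is $A^{-\ell}=1000/M$ for action 1. It is at most $1/(4M)+A^{-L}\le1/M$ for action 0, and zero for other actions. After action 1, only the next symbol of $w$ has a positive Q-value, until $w$ is complete. Every greedy policy therefore follows a needle.

**Following a needle.** Fix $\sigma=(k,m)\in U$. Let $\mu=c(\sigma)A^{-\ell-1}$ be the expected number of needles among the rollouts of iteration 1.

Suppose GORP has played the first $j$ symbols of $(1,w)$, where $1\le j\le\ell$. The next iteration has $A^j\mu$ needles in expectation. If it has at least one, GORP plays the next symbol, since all other rewards in this subtree are zero. Use (F3) and the inequality $e^{-x}\le1/(ex)$. Given that GORP starts with action 1, it fails with probability at most
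$$\sum_{j\ge1}e^{-2^j\mu}\le\frac1{e\mu}.\tag{6}$$

**The case $m\le M$.** Let $\mathcal M'$ be $\mathcal M_0$ with only the needles raised to return 1. Run GORP on $\mathcal M'$ and $\mathcal M$ with the same randomness.

On $\mathcal M'$, a sequence in iteration 1 that has a needle among its rollouts scores at least $1/M$. Sequences starting with 0 have scores in $(0,1/(4M)]$, and all remaining sequences score zero. So GORP plays 1 if it samples a needle, and plays 0 otherwise.

It samples a needle with probability at most $\mu$. By (6), the probability that it plays 1 and then fails is at most $1/e$. If it plays 0, Lemmas 5.1 and 5.2 show that it opens lock $\sigma$ except with probability $0.06$.

The two runs agree until a treasure is sampled. No treasure can be sampled after an action that dies in $\mathcal M_0$. By (5), (F3), and (2), a treasure is sampled in some iteration before GORP reaches a lottery with probability at most $TM^2A^{-L}\le0.01$.

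Once GORP has opened lock $\sigma$ in $\mathcal M$, its ticket is irrelevant. It completes the exit corridor by (F2), and the result is a treasure because $\sigma\in U$. The total failure probability is at most $1/e+0.07<1/2$.

**The case $m>M$.** Now $\mu/m\ge A^{-\ell}>1/M$ and $\mu>1000$. Since $k\le\ell$, all needles in iteration 1 belong to one sequence. By Chebyshev's inequality, there are at least $\mu/2$ of them except with probability $4/\mu\le0.004$. That sequence then scores at least $\mu/(2m)$.

By (5), the expected number of treasures in iteration 1 is at most $\mu A^{\ell+1-L}$. By Markov's inequality and (2), there are fewer than $\mu/4$ of them except with probability $4A^{\ell+1-L}\le0.001$. Every sequence starting with 0 then scores less than
$$\frac1{4M}+\frac\mu{4m}<\frac\mu{2m}.$$
So GORP plays 1 with probability at least $0.995$. By (6), it then completes a needle with probability at least $0.999$. ∎

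### A.4 Proof of Lemma 5.4

Let $n=\lfloor g\tau/2\rfloor$. Then $nT\le T^2A^{2h}\le A^\ell/100$. In particular, $4nT\le M$ and $n\le A^L/2$.

Run the algorithm for $n$ episodes. After each timestep, draw one test trajectory from its current policy, without showing it to the algorithm. Call the played trajectories and the test trajectories *candidates*. There are at most $2nT$ of them. Let $E$ be the event that some candidate is a jackpot.

Other trajectories have return at most $1/(4M)$, so a policy with return at least $1/2$ produces a jackpot with probability at least $1/3$. By considering the first such policy, we see that the probability in the lemma is at most $3\mathbb P(E)$. We will show that $\mathbb P(E)\le0.07$.

With the same randomness, the runs on $\mathcal M$ and $\mathcal M_0$ agree until a jackpot has been played in full. Thus $E$ occurs in one run exactly when it occurs in the other. From now on we analyze the run on $\mathcal M_0$, which is independent of $U$ and $w$. In particular, some candidate is a needle with probability at most $2nTA^{-\ell}\le0.02$.

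For $\sigma\in\mathcal P$, define:

- $E_\sigma$, the event that some candidate opens lock $\sigma$;
- $n_\sigma$, the number of played episodes that enter lock $\sigma$;
- $W_\sigma$, the number of distinct pairs $(x,z)$ played in lock $\sigma$ with $z\in Z_x$, whether or not the trajectory is valid.

Note that $\sum_\sigma n_\sigma\le n$.

**Few tickets lie in their sets.** Condition on the algorithm's randomness, on all secrets, and on whether $z\in Z_x$ for each previously played pair. This determines the next episode through the end of its ticket, if it has one, because lock prizes are the only unknown rewards in $\mathcal M_0$.

Suppose that episode plays a new pair $(x,z)$ in lock $\sigma$. The set $Z_x$ is uniform among sets of its size consistent with at most $n$ membership answers. So $z\in Z_x$ with conditional probability at most $|Z_x|/(A^L-n)\le2p_\sigma$. By (3), $\mathbb E W_\sigma\le\mathbb En_\sigma/(25c(\sigma))$. Markov's inequality gives
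$$\mathbb P(W_\sigma>g/2)\le\frac{2\,\mathbb En_\sigma}{25\,g\,c(\sigma)}.\tag{7}$$

**Few bits do not open a lock.** Fix everything except $S_\sigma$, including the randomness used for test trajectories. The run depends on $S_\sigma$ only through one bit for each pair counted by $W_\sigma$, namely whether that trajectory is valid.

The possible runs are therefore the leaves of a binary decision tree, with each run at depth $W_\sigma$. At most $2^{g/2}$ leaves have depth at most $g/2$. Their candidates form a set of at most $2^{g/2}\cdot2nT$ trajectories, and this set does not depend on $S_\sigma$.

The secret is a uniform subset of $[L]$ conditioned on an event of probability at least $1/2$. A fixed trajectory with at least $g$ guesses is thus valid with probability at most $2^{1-g}$. A union bound gives
$$\mathbb P(E_\sigma,\ W_\sigma\le g/2)\le4nT\,2^{-g/2}\le M2^{-g/2}.\tag{8}$$

**Summing over locks.** A candidate can be a treasure only if $E_\sigma$ occurs for some $\sigma\in U$. Using the independence of $U$, followed by (7), (8), and (2),
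$$
\begin{aligned}
\mathbb P(E)&\le0.02+\sum_{\sigma\in\mathcal P}\mathbb P(\sigma\in U)\,\mathbb P(E_\sigma)\\
&\le0.02+\sum_{\sigma\in\mathcal P}\frac{c(\sigma)}\tau\cdot\frac{2\,\mathbb En_\sigma}{25\,g\,c(\sigma)}+M^32^{-g/2}\\
&\le0.02+\frac{2n}{25g\tau}+0.01\ \le\ 0.07.\qquad∎
\end{aligned}
$$

### A.5 Proof of Theorem 4.3

For $k\in[\lfloor h\rfloor]$, let $b_k=\lfloor A^{h-k}\rfloor$. The total cost of all settings of cost at most $A^h$ is
$$\tau_h=\sum_{k=1}^{\lfloor h\rfloor}A^k\,\frac{b_k(b_k+1)}2.$$
The $k$th term is at most $A^{2h-k}$. The first term is at least $A^{2h-1}/4$, since $b_1\ge A^{h-1}/2$ and $b_1+1\ge A^{h-1}$. Hence
$$A^{2h-1}/4\le\tau_h\le2A^{2h-1}.\tag{9}$$
Putting weight 1 on each of these settings is feasible for any promise of level $h$, and every setting costs at least 2. So $2\le\tau\le A^{2h}$.

**Lower bound.** Restrict the program defining $\tau$ to variables in $\mathcal P$. This is a finite, feasible linear program with one constraint for each distinct set $U\cap\mathcal P$. Its value $\tau'$ is at least $\tau$.

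Choose one representative $U\in\mathcal U$ for each constraint. By duality, there are weights $y_U\ge0$ on the representatives such that
$$\sum_Uy_U=\tau',\qquad\sum_{U\ni\sigma}y_U\le c(\sigma)\quad\text{for all }\sigma\in\mathcal P.$$
Drawing $U$ with probability $y_U/\tau'$ gives $\mathbb P(\sigma\in U)\le c(\sigma)/\tau$.

By Lemma 5.3, every resulting MDP satisfies $\mathcal U$ and has the stated properties. By Lemma 5.4 and averaging, on some fixed one of them the algorithm holds a policy of return at least $1/2$ within $\lfloor g\tau/2\rfloor$ episodes with probability at most $1/4$. By (2), these episodes contain at least
$$\frac{Tg\tau}4\ge\frac{T^2\tau}{80000}\ge10^{-5}T^2\tau$$
timesteps.

**Upper bound.** Take a feasible $x$ of cost at most $2\tau$. Select each setting $\sigma$ independently with probability $\min\{1,3x_\sigma\}$. Run GORP three times with each selected setting. Evaluate each output with one episode, and always hold the best output so far.

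Let $U\in\mathcal U$ consist of working settings. No member of $U$ is selected with probability at most $e^{-3}$. If one is selected, all three of its runs fail with probability at most $1/8$.

A selected setting uses at most $6T^2c(\sigma)$ timesteps, so the expected total is at most $36T^2\tau$. The total exceeds $144T^2\tau$ with probability at most $1/4$. Since $e^{-3}+1/8+1/4<1/2$, the bound follows. ∎

### A.6 Proof of Theorem 4.1

For the upper bound, run GORP once with every setting that has $k\le T$, in order of increasing cost. Evaluate each output with one episode, and hold the best so far. A setting uses at most $2T^2c(\sigma)$ timesteps. By (9), all settings of cost at most $A^H$ have finished within $4T^2A^{2H-1}$ timesteps, and one of them works.

For the lower bound, let $\mathcal U$ consist of the singletons $\{\sigma\}$ with $c(\sigma)\le A^h$. An MDP satisfies $\mathcal U$ exactly when $H\le h$, and $\tau(\mathcal U)=\tau_h$. Apply Theorem 4.3 and (9). ∎

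### A.7 Proof of Corollary 4.4

By Theorem 4.3, it suffices to compute the covering cost in each case.

**Part 1.** The promise is a single singleton, with covering cost $A^h$.

**Part 2.** The promise consists of the disjoint sets $\{k\}\times\{b_k,b_k+1,\dots\}$ for $k\in[\lfloor h\rfloor]$. Its covering cost is $\sum_kA^kb_k$, which lies between $hA^h/4$ and $hA^h$.

**Part 3.** Let $a_1=1$ and $a_{j+1}=\lfloor(1+\eta)a_j\rfloor+1$, and let $I_j=\{a_j,\dots,a_{j+1}-1\}$. The sets $\{k\}\times I_j$ with $a_j\le b_k$ are disjoint members of the promise.

Their right endpoints meet every member of the promise. Indeed, if $m\in I_j$, then $m\le a_{j+1}-1\le(1+\eta)m$. Since $a_{j+1}-1\le2a_j$, the covering cost is within a factor of 2 of
$$\sum_kA^k\sum_{j:\,a_j\le b_k}a_j.$$
Now $|I_j|=\lfloor\eta a_j\rfloor+1=\Theta(\max\{1,\eta a_j\})$, so
$$a_j=\Theta\Big(\sum_{m\in I_j}\min\{m,1/\eta\}\Big).$$
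The intervals with $a_j\le b_k$ partition $[b]$ for some $b_k\le b\le2b_k$. The inner sum is therefore $\Theta(b_k\min\{b_k,1/\eta\})$. Substituting $b_k=\Theta(A^{h-k})$ finishes the proof. ∎

### A.8 Proof of Corollary 4.5

For the lower bound, interleave the $G$ algorithms one episode at a time. After each timestep, hold the policy of the algorithm that just acted. Apply Theorem 4.3 to this combined algorithm, with the promise from Section A.6.

This gives an MDP with $H\le h$ on which, with probability at least $3/4$, no policy held in the first $N_0=10^{-5}T^2\tau_h$ timesteps is optimal. Each algorithm completes at least $\lfloor N_0/(TG)\rfloor$ episodes in that time. We have $N_0/(TG)\ge1$ by (1), (9), and $G\le A^{h-1}$. So each algorithm has sample complexity at least $N_0/(2G)=\Omega(T^2A^{2h-1}/G)$ on this MDP.

For the upper bound, divide the settings of cost at most $A^h$ into $G$ groups, always adding the next setting to a group of least total cost. Each group has total cost at most
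$$\tau_h/G+A^h\le3A^{2h-1}/G.$$
Let the $i$th algorithm run the search of Section A.6 on the $i$th group. On any MDP with $H\le h$, some group contains a working setting. Its algorithm has sample complexity at most $6T^2A^{2h-1}/G$. ∎
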